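\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\perm}{\mathrm{perm}}
\allowdisplaybreaks

\title{Natural Actor-Critic Converges Globally for General Partially Exchangeable Systems with Optimal Quasi-Polynomial Complexity}
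\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry is a main tool against the curse of dimensionality in multi-agent reinforcement learning. Its effect is understood for the linear quadratic regulator (LQR) and for systems that stay close to a mean-field limit, but not for general nonlinear systems over long horizons. We study agents with continuous states and Gaussian noise that form exchangeable subpopulations, and we let their drifts and costs depend on the joint state in an arbitrary bounded way. We give a hierarchical natural actor-critic algorithm that converges linearly to the centralized optimum and runs in quasi-polynomial time. For subpopulations of sizes $N_l$ and state dimensions $d_l$, its number of simulator calls is a polynomial in the horizon and the inverse accuracy times
\[
\exp\bigg((1+o(1))\sum_l\frac{(\log N_l)^{d_l+1}}{2\,(d_l+1)!\,(\log\log N_l)^{d_l}}\bigg).
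\]
No algorithm can improve this exponent, including its constant, even for Lipschitz mean-field systems. Thus partial exchangeability removes the exponential dependence on the number of agents without any smoothness or stability, while a complexity independent of that number, as in LQR, is impossible in general.
\end{abstract}

\noindent\textbf{Keywords:} Multi-Agent Reinforcement Learning, Mean-Field Reinforcement Learning, Actor-Critic Algorithms, Partial Exchangeability, Minimax Sample Complexity

\section{Introduction}

In multi-agent reinforcement learning (MARL), a team of $N$ agents learns to control a system whose state has dimension proportional to $N$. General-purpose methods therefore need exponentially many samples in $N$. Mean-field methods avoid this cost when the agents are interchangeable, by replacing the population with its infinite limit. The replacement is justified when the interactions are regular and perturbations do not grow too fast. In a nonlinear system, however, a fluctuation of size $N^{-1/2}$ can reach constant size in $O(\log N)$ steps. Beyond that horizon the limit need not describe the $N$ agents at all.

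\emph{Partial exchangeability} \citep{arabneydi2016} is a symmetry of the finite system itself: the agents form $L$ subpopulations, and relabeling the agents within a subpopulation changes nothing. \citet{luo2019} used it to split a multi-agent linear quadratic regulator (LQR) into $L+1$ small problems. They proved that a hierarchical natural actor-critic algorithm converges globally, with a complexity that does not depend on $N$. Their stated aim was to understand general hierarchical systems, for which they had to assume that the action-value function approximately decouples. This leaves the basic question open: \emph{how much does partial exchangeability reduce the complexity of a general nonlinear system?}

We answer this question for systems with bounded drift and Gaussian noise, and we make three contributions. First, we show that the law of the unlabeled next state is determined, up to a polynomially small error, by the moments of the agents' drifts up to order $O(\log N/\log\log N)$. These moments take over the role that the mean fields play in LQR. Second, we build a natural actor-critic algorithm on these moments. It converges globally at a linear rate, runs in quasi-polynomial time, and uses $e^{(1+o(1))\Psi}$ simulator calls up to polynomial factors, where
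\begin{equation}\label{eq:Psi}
\Psi=\sum_{l=1}^L\psi_{d_l}(N_l),\qquad \psi_d(N)=\frac{(\log N)^{d+1}}{2\,(d+1)!\,(\log\log N)^{d}} .
\end{equation}
Here $N_l$ and $d_l$ are the size and the state dimension of subpopulation $l$. We assume no continuity, convexity, contraction, or function class. Third, we prove that every algorithm needs $e^{(1-o(1))\Psi}$ calls, even for Lipschitz mean-field systems with two actions and horizon $O(\log N)$. The same exponent governs episodic learning without a simulator when a model class is given. For one population of scalar agents, the minimax complexity is $N^{(1/4+o(1))\log N/\log\log N}$.

\subsection{Related Work}

Our work touches mean-field MARL, simulation-based dynamic programming, and the study of randomly permuted samples.

For partially exchangeable LQR, see \citet{arabneydi2016}, \citet{luo2019}, and \citet{gagrani2020}. If each agent has finitely many states, the population counts form a state space of polynomial size \citep{arabneydi2014}, but continuous states have no such reduction. Guarantees for nonlinear mean-field control are given by \citet{gu2021}, \citet{mondal2022}, \citet{motte2023}, \citet{pasztor2023}, and \citet{huang2024}. They assume Lipschitz dependence on the population, and in the absence of a contraction condition their bounds deteriorate exponentially with the horizon. \citet{wang2020} instead make assumptions on a kernel class and on the coverage of the data. \citet{carmona2026} survey the area and list the data and computation needed for heterogeneous populations among its open directions. For the class studied here, we know of no earlier bound that is polynomial in the horizon and better than $\exp(N^{\Omega(1)})$.

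Our actor follows \citet{kakade2002} and \citet{peters2008}, with increasing step sizes as in \citet{xiao2022}. Calling a simulator at decision time goes back to \citet{kearns2002}, whose complexity is exponential in the horizon. Our critic uses importance-weighted Bellman updates in the manner of \citet{rust1997}. \citet{ren2022} used Gaussian noise to obtain a linear representation of the dynamics, without symmetry. \citet{xie2023} showed that online learning is tractable when one distribution covers all policies. We determine how well a partially exchangeable system can be covered, and our episodic result combines this with their argument and with optimistic maximum likelihood \citep{liu2023}.

Moment matching for sums of indicators is due to \citet{roos2000} and \citet{daskalakis2015}. The latter also use dynamic programming over agents to solve one-shot anonymous games. Moment bounds for Gaussian mixtures appear in \citet{ghosal2001} and \citet{wu2020}. \citet{han2024} proved that a randomly permuted product measure has bounded $\chi^2$-divergence from an i.i.d.\ law, and our Lemma~\ref{lem:second} follows their argument. To compare two permuted product measures, we combine it with the idea of expanding the logarithm of a zero-free function \citep{barvinok2016}. The exponent $\psi_d$ is a continuous analogue of the capacity of noisy permutation channels \citep{makur2020,tang2023}.

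\subsection{Notation}

We write $\varphi$ for the standard Gaussian density and $\varphi_v=\varphi(\cdot-v)$. For a multi-index $\alpha\in\mathbb{N}^d$ we use $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$, $v^\alpha=\prod_jv_j^{\alpha_j}$, and the probabilists' Hermite polynomial $\He_\alpha$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the $L^1$ norm of a density. The number of subpopulations, the state and action dimensions of one agent, and the drift bound $R$ are fixed. The constants $C$ and the symbols $O(\cdot)$, $o(\cdot)$, and $\poly(\cdot)$ may depend on them. We set $\psi_d(N)=0$ for $N<16$.

\section{Background}

We recall natural actor-critic algorithms in \S\ref{sec:ac} and fix the multi-agent model in \S\ref{sec:marl}.

\subsection{Actor-Critic Algorithm}\label{sec:ac}

Consider a Markov decision process with a finite action set $\cU$, a cost $c\in[0,1]$, a discount factor $\gamma$, and horizon $H=1/(1-\gamma)$. The normalized value functions of a policy $\pi$ are
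\[
V_\pi(\bx)=(1-\gamma)\,\E\Big[\sum_{t\ge0}\gamma^tc(\bx_t,\bu_t)\,\Big|\,\bx_0=\bx\Big],\qquad
Q_\pi(\bx,\bu)=(1-\gamma)c(\bx,\bu)+\gamma\,\E[V_\pi(\bx')\mid\bx,\bu].
\]
Both take values in $[0,1]$. Let $V^*=\inf_\pi V_\pi$, where the infimum is over all policies. Given an initial distribution $\mathcal{D}_0$, let $C(\pi)=\E_{\mathcal{D}_0}V_\pi$ and $C^*=\E_{\mathcal{D}_0}V^*$. For softmax policies, a natural policy gradient step takes the form \citep{agarwal2021}
\begin{equation}\label{eq:npg}
\pi_{n+1}(\bu\mid\bx)\propto\pi_n(\bu\mid\bx)\exp\{-\eta_nQ_{\pi_n}(\bx,\bu)\}.
\end{equation}
A natural actor-critic algorithm replaces $Q_{\pi_n}$ with an estimate supplied by a critic.

\subsection{Multi-Agent Reinforcement Learning}\label{sec:marl}

The agents form subpopulations $\cN^1,\dots,\cN^L$ of sizes $N_1,\dots,N_L$, and $N=\sum_lN_l$. An agent $i\in\cN^l$ has a state $x^i\in\R^{d_l}$ and an action $u^i$ in a set $\cU_l\subset\{0,\dots,A\}^{k_l}$. Let $d=\max_ld_l$. We write $\bx$ for the joint state, $\bu\in\cU$ for the joint action, and $\ub=(N_l^{-1}\sum_{i\in\cN^l}u^i)_{l\le L}$ for the mean-field action. With one-hot actions, $\ub$ lists the empirical action distributions. The dynamics and the team cost are
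\begin{equation}\label{eq:model}
x^i_{t+1}=f^i(\bx_t,u^i_t,\ub_t)+w^i_t,\qquad c(\bx,\bu)=\frac1N\sum_ic^i(\bx,u^i,\ub),
\end{equation}
where the $w^i_t$ are independent standard Gaussian vectors. A known nonsingular noise covariance for each subpopulation reduces to this case by a change of variables. We call $f(\bx,\bu)=(f^i(\bx,u^i,\ub))_i$ the \emph{drift profile}.

The functions $f^i$ and $c^i$ are unknown. A \emph{simulator call} at $(\bx,\bu)$ returns the individual costs and one sample of the next joint state. Running time counts real arithmetic operations, elementary functions, and uniform or Gaussian draws.

\section{Hierarchical Multi-Agent Reinforcement Learning Beyond LQR}

We state our assumption in \S\ref{sec:pe} and describe the algorithm in \S\ref{sec:alg}.

\subsection{Partial Exchangeability}\label{sec:pe}

Let $\mathbb{G}$ be the group of permutations that preserve every subpopulation. It acts by $(\sigma\bx)^{\sigma(i)}=x^i$.

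\begin{definition}[Partial exchangeability]
The system \eqref{eq:model} is partially exchangeable if $f^{\sigma(i)}(\sigma\bx,\cdot,\cdot)=f^i(\bx,\cdot,\cdot)$ and $c^{\sigma(i)}(\sigma\bx,\cdot,\cdot)=c^i(\bx,\cdot,\cdot)$ for all $\sigma\in\mathbb{G}$, all $i$, and all $\bx$.
\end{definition}

\begin{assumption}\label{as:main}
The system is partially exchangeable, and $f^i$ and $c^i$ are Borel functions with $f^i\in[-R,R]^{d_l}$ and $c^i\in[0,1]$ for $i\in\cN^l$.
\end{assumption}

An agent may thus react to its nearest neighbors, to its rank, to collisions, or to any other symmetric feature of the configuration. The system need not have a mean-field limit.

The symmetry, the noise, and the way actions enter are each needed for a complexity below $e^{\Omega(N)}$. Without symmetry, take $f^i=Ru^i$ with binary actions. The Gaussian channel has positive capacity, so the next state distinguishes $e^{\Omega(N)}$ joint actions, and the cost can reward just one of them. Without noise, agents can be labeled by rank and can keep their ranks while recording their actions in their states. The same labeling lets an arbitrary symmetric function of the pairs $(x^i,u^i)$ reward one of $2^N$ joint actions.

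\begin{definition}[Unlabeled transition law]
For a drift profile $\theta\in\prod_l[-R,R]^{d_lN_l}$, let
\[
P_\theta(\bx)=\frac1{|\mathbb{G}|}\sum_{\sigma\in\mathbb{G}}\prod_i\varphi_{\theta^{\sigma(i)}}(x^i).
\]
\end{definition}

This is the density of the next state after a random relabeling. It is a product over subpopulations. If $\pi$ is \emph{equivariant}, that is, $\pi(\sigma\bu\mid\sigma\bx)=\pi(\bu\mid\bx)$, then $V_\pi$ is $\mathbb{G}$-invariant. Hence
\begin{equation}\label{eq:Q}
Q_\pi(\bx,\bu)=(1-\gamma)c(\bx,\bu)+\gamma W_\pi(f(\bx,\bu)),\qquad W_\pi(\theta)=\int V_\pi P_\theta .
\end{equation}
The function $V_\pi$ has no regularity at all. Our critic estimates $W_\pi$ instead.

\subsection{Hierarchical Actor-Critic Algorithm}\label{sec:alg}

\begin{definition}[Moment summary]\label{def:summary}
Fix an integer $B$ and orders $p_l\in\mathbb{N}\cup\{\infty\}$. Let $[v]$ be the vector $v$ with each coordinate rounded toward zero to a multiple of $1/B$. Let $\Phi_l(v)=(\lfloor B[v]^\alpha\rfloor)_{1\le|\alpha|\le p_l}$ if $p_l<\infty$, and let $\Phi_l(v)$ be the indicator vector of the grid point $[v]$ if $p_l=\infty$. The summary of a drift profile is
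\[
z(\theta)=\Big(\sum_{i\in\cN^l}\Phi_l(\theta^i)\Big)_{l\le L}.
\]
We write $\cZ$ for the set of summaries and fix a profile $\theta_z$ with summary $z$ for each $z\in\cZ$.
\end{definition}

The choice $p_l=\infty$ is used only for subpopulations of logarithmic size.

Since the drift at a new state is unrelated to the drift at earlier states, the actor measures it where it is needed. Call a triple $(i,a,\ub)$ \emph{feasible} if some joint action has $u^i=a$ and mean field $\ub$. There are $J\le\poly(N,A)$ feasible triples. Fix a tolerance $\tau\in(0,1/2)$. A \emph{probe} $\omega$ at $\bx$ makes $\lceil dJ^2/\tau^2\rceil$ fresh simulator calls for each feasible triple, using any joint action consistent with the triple. It records $c^i(\bx,a,\ub)$, and it estimates $f^i(\bx,a,\ub)$ by the average next state of agent $i$, projected onto $[-R,R]^{d_l}$. Each estimate has expected error at most $\tau/J$. The probe therefore gives $c(\bx,\bu)$ and an estimated profile $\hat f_\omega(\bu)$ for all joint actions at once, with
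\begin{equation}\label{eq:probe}
\E_\omega\max_{\bu}\|\hat f_\omega(\bu)-f(\bx,\bu)\|\le\tau .
\end{equation}

The critic is a table $W:\cZ\to[0,1]$. The actor consists of a scalar $\lambda$ and a table $G:\cZ\to\R$. They define
\begin{align}
\hat Q_W(\bx,\omega,\bu)&=(1-\gamma)c(\bx,\bu)+\gamma W\big(z(\hat f_\omega(\bu))\big),\notag\\
\pi(\bu\mid\bx,\omega)&\propto\exp\big\{-\lambda c(\bx,\bu)-G\big(z(\hat f_\omega(\bu))\big)\big\}.\label{eq:actor}
\end{align}
The policy $\pi(\bu\mid\bx)=\E_\omega\pi(\bu\mid\bx,\omega)$ is stationary. It is equivariant, because the law of the probe is equivariant and the summary is invariant. The class \eqref{eq:actor} is closed under the update \eqref{eq:npg} with $\hat Q_W$ in place of $Q_{\pi_n}$.

Algorithm~\ref{alg} samples states from one reference density $\rho$ and reuses each sample for every entry of the table. The weights $w_z\approx P_{\theta_z}/\rho$ and the remaining parameters are specified in \S\ref{sec:main}.

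\begin{algorithm}[t]
\caption{Hierarchical Natural Actor-Critic with Moment Summaries}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Summary $z$, density $\rho$, weights $\{w_z\}$, integers $n_*,S,m$, step sizes $\{\eta_n\}$.
\STATE \textbf{Initialization:} Set $\lambda=0$ and $G=0$, which defines $\pi_0$.
\FOR{$n=0,\dots,n_*-1$}
\STATE \textbf{Critic step.} Set $W=0$.
\FOR{$s=1,\dots,S$}
\STATE For $j=1,\dots,m$, independently draw $\bx_j\sim\rho$, a probe $\omega_j$ at $\bx_j$, and $\bu_j\sim\pi_n(\cdot\mid\bx_j,\omega_j)$. Set $y_j=\hat Q_W(\bx_j,\omega_j,\bu_j)$.
\STATE For all $z\in\cZ$, set $W(z)=\min\{1,\,m^{-1}\sum_jw_z(\bx_j)y_j\}$.
\ENDFOR
\STATE \textbf{Actor step.} Set $\lambda\leftarrow\lambda+\eta_n(1-\gamma)$ and $G\leftarrow G+\eta_n\gamma W$, which defines $\pi_{n+1}$.
\ENDFOR
\STATE \textbf{Output:} The policy $\pi_{n_*}$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

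We describe the structure of the laws $P_\theta$ in \S\ref{sec:structure}. We state the convergence theorem in \S\ref{sec:global} and the matching lower bound in \S\ref{sec:lower}. The convergence theorem is proved in \S\ref{sec:proofmain}.

\subsection{Structure of Transitions with Partial Exchangeability}\label{sec:structure}

Let $\ell=\log(3NA/\tau)$. We say that the parameters are \emph{balanced} if $\ell=O(\log N_l)$ for every $l$ as $N\to\infty$. We write $\Xi$ for a quantity that is $O(\ell^{d+1})$ in general and $O(\Psi)$ in the balanced case.

\begin{proposition}[Few moments suffice]\label{prop:summary}
For every $\tau\in(0,1/2)$, one can choose $B$ and $\{p_l\}$ so that $z(\theta)=z(\theta')$ implies $\|P_\theta-P_{\theta'}\|_1\le\tau$. The summaries, together with their partial sums over subsets of agents, take at most $e^{\Xi}$ values. In the balanced case, $p_l=O(\log N_l/\log\log N_l)$.
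\end{proposition}

By \eqref{eq:Q}, the continuation cost of every equivariant policy is then within $\tau$ of a function of the summary. This replaces the decoupling assumption of \citet{luo2019}. The table has many more entries than we can afford to sample separately, and the next result lets them share samples.

\begin{proposition}[Coverage]\label{prop:cover}
There is a number $\Gamma\ge1$, depending only on $R$ and $\{N_l,d_l\}$, such that $\log\Gamma\le(1+o(1))\Psi$ as $N\to\infty$ and the following holds. For every nonempty set $\Theta$ of drift profiles, there is a positive probability density $\rho$ with
\[
\int P_\theta\cdot\mathbf{1}\{P_\theta>\Gamma\tau^{-3}\rho\}\le\tau\qquad\text{for all }\theta\in\Theta\text{ and }\tau>0 .
\]
If $\Theta$ is finite, then $\rho$ can be constructed, sampled, and evaluated in time $\poly(|\Theta|,N)$.
\end{proposition}

In Algorithm~\ref{alg} we take $\Theta=\{\theta_z\}_{z\in\cZ}$, and we set $\Lambda=\Gamma\tau^{-3}$.

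\begin{lemma}[Weights]\label{lem:weights}
There are functions $w_z$ with values in $[0,\Lambda]$, each computable in time $e^{\Xi}$, such that $\|w_z\rho-P_{\theta_z}\|_1\le2\tau$.
\end{lemma}

\subsection{Global Convergence}\label{sec:global}

Given $\epsilon,\delta\in(0,1/2]$, we set
\begin{gather*}
\tau=\frac{\epsilon}{34H^3},\qquad n_*=\lceil H\log(2/\epsilon)\rceil,\qquad S=\lceil H\log(1/\tau)\rceil,\\
m=\lceil5\Lambda\tau^{-2}\log(2|\cZ|Sn_*/\delta)\rceil,\qquad \eta_n=(2/\tau)^{n+1}(1+\log|\cU|).
\end{gather*}

\begin{theorem}[Global convergence of hierarchical actor-critic]\label{thm:upper}
Let Assumption~\ref{as:main} hold. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\sup_{\bx}\,[V_{\pi_n}(\bx)-V^*(\bx)]\le\gamma^n+\epsilon/2\qquad\text{for all }n\le n_* .
\]
In particular, its output is $\epsilon$-optimal from every state. Moreover:
\begin{enumerate}
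\item[(i)] Training uses at most $\Gamma\cdot\poly(N,A,H,1/\epsilon)\log(1/\delta)$ simulator calls, where $\log\Gamma\le(1+o(1))\Psi$. Each decision of the output policy uses $\poly(N,A,H,1/\epsilon)$ calls.
\item[(ii)] Training and each decision take time at most $\exp\{O(\log^{d+1}(NAH/\epsilon))\}\log(1/\delta)$. In the balanced case, they take time at most $e^{O(\Psi)}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

The benchmark $V^*$ is the exact optimum of the $N$-agent system over all centralized policies, so there is no mean-field approximation error. The number of actor steps does not depend on $N$.

The theorem also covers the time-average cost used by \citet{luo2019}. Summing the Bellman equations along a trajectory shows that the time-average cost of a stationary policy $\pi$ is at most $\sup V_\pi$, and that the time-average cost of any policy is at least $\inf V^*$. Suppose the usual span bound $\sup V^*-\inf V^*\le(1-\gamma)H_0$ holds for all $\gamma$, with $H_0\ge1$. Then the choice $H=H_0/\epsilon$ gives a policy whose time-average cost is $2\epsilon$-optimal.

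\subsection{Optimality}\label{sec:lower}

We call a system a \emph{Lipschitz mean-field system} if, for each action $u^i$, the functions $f^i$ and $c^i$ are Lipschitz in $x^i$ and in the $L$ empirical state distributions under the Wasserstein-1 distance, and depend on nothing else. The Lipschitz constant may depend only on $d$ and $R$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $R>0$, $L$, and $\{d_l\}$. Let $\min_lN_l\to\infty$ and $20\log N\le H\le\poly(N)$. There is a family of at most $e^{O(\Psi)}$ Lipschitz mean-field systems satisfying Assumption~\ref{as:main}, with two actions per agent, a common cost, and standard Gaussian $\mathcal{D}_0$, for which the following holds. Any algorithm whose expected discounted cost is at most $C^*+1/2$ on every member of the family must, in the worst case, make at least $e^{(1-o(1))\Psi}$ simulator calls before its first action. This is true even if it knows the family and may call the simulator after seeing $\bx_0$.
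\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax number of simulator calls is $e^{(1+o(1))\Psi}$ whenever all $N_l\to\infty$, $H\ge20\log N$, and $A,H,1/\epsilon\le\poly(N)$. Lipschitz continuity does not change the exponent. In the balanced case, the running time of Algorithm~\ref{alg} is also optimal up to a polynomial. Taking $N\approx e^{H/20}$ shows that any guarantee for Lipschitz mean-field systems that is independent of $N$ must grow at least like $\exp(H^{d+1-o(1)})$.

The simulator can be removed altogether when a model class is available.

\begin{theorem}[Learning from episodes]\label{thm:online}
Suppose that the cost is known and that the drift belongs to a known finite class $\cF$, each member of which satisfies Assumption~\ref{as:main}. There is an algorithm that runs $\Gamma\cdot\poly(N,A,H,1/\epsilon,\log(|\cF|/\delta))$ episodes of expected length $H$ from $\mathcal{D}_0$ and, with probability at least $1-\delta$, returns a policy $\pi$ with $C(\pi)\le C^*+\epsilon$. Neither the algorithm nor the policy calls a simulator.
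\end{theorem}

This applies, for example, to equivariant neural networks described by $\poly(N)$ bits. By Theorem~\ref{thm:lower}, the exponent is optimal among classes with $\log|\cF|\le\poly(N)$.

We note the limits of these results. The policies are centralized. The constants depend exponentially on powers of $R$, and unbounded drifts, including unsaturated linear dynamics, are not covered. The exponent of the running time is determined only up to a constant factor, and Theorem~\ref{thm:online} makes no claim about running time.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofmain}

The proof has three steps. We bound the error of the critic, show that the actor performs approximate policy iteration, and count the resources.

\paragraph{The critic.} Fix $n$, write $\pi=\pi_n$, and let $e(W)=\max_z|W(z)-W_\pi(\theta_z)|$. Gaussian shifts satisfy $\|P_\theta-P_{\theta'}\|_1\le\|\theta-\theta'\|$. Hence \eqref{eq:Q}, \eqref{eq:probe}, and Proposition~\ref{prop:summary} give, for every $\bx$,
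\begin{equation}\label{eq:Qerr}
\E_\omega\max_{\bu}|\hat Q_W(\bx,\omega,\bu)-Q_\pi(\bx,\bu)|\le\gamma\,(e(W)+2\tau).
\end{equation}
Consider one sweep of the critic and condition on all earlier samples. By \eqref{eq:Qerr}, $\E[y_j\mid\bx_j]$ is within $\gamma(e(W)+2\tau)$ of $V_\pi(\bx_j)$. Since $y_j\in[0,1]$, Lemma~\ref{lem:weights} gives
\[
|\E[w_z(\bx_j)y_j]-W_\pi(\theta_z)|\le\gamma e(W)+4\tau .
\]
The variable $w_z(\bx_j)y_j$ lies in $[0,\Lambda]$ and has second moment at most $\Lambda(1+2\tau)\le2\Lambda$. By Bernstein's inequality, its empirical mean is within $\tau$ of its expectation except with probability $2\exp\{-m\tau^2/(5\Lambda)\}$. By the choice of $m$, these events hold for all entries, sweeps, and iterations with probability at least $1-\delta$. We work on this event.

Truncation at $1$ does not increase the error, so each sweep turns an error $e(W)$ into at most $\gamma e(W)+5\tau$. After $S$ sweeps, $e(W)\le\gamma^S+5H\tau\le6H\tau$. Let $\hat Q_n$ be the resulting estimate. For $\hat Q_n$, the right-hand side of \eqref{eq:Qerr} is at most $8H\tau$.

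\paragraph{The actor.} Fix $(\bx,\omega)$. The policy $\pi_{n+1}$ is the Gibbs distribution with energy $\sum_{k\le n}\eta_k\hat Q_k$. Its mean energy exceeds the minimum energy by at most $\log|\cU|$. Since $\hat Q_k\in[0,1]$,
\[
\E_{\bu\sim\pi_{n+1}}\hat Q_n\le\min_{\bu}\hat Q_n+\frac{\sum_{k<n}\eta_k+\log|\cU|}{\eta_n}\le\min_{\bu}\hat Q_n+\tau .
\]
Let $\cT_\pi$ and $\cT$ be the Bellman evaluation and optimality operators. Averaging over $\omega$ and using \eqref{eq:Qerr} twice, we obtain
\[
\cT_{\pi_{n+1}}V_{\pi_n}\le\cT V_{\pi_n}+\epsilon'\le V_{\pi_n}+\epsilon',\qquad\epsilon'=17H\tau .
\]
Iterating $\cT_{\pi_{n+1}}$ gives $V_{\pi_{n+1}}\le V_{\pi_n}+H\epsilon'$. Applying $\cT_{\pi_{n+1}}$ once more gives
\[
V_{\pi_{n+1}}\le\cT V_{\pi_n}+\epsilon'+\gamma H\epsilon'=\cT V_{\pi_n}+H\epsilon' .
\]
Since $\cT$ is a $\gamma$-contraction with fixed point $V^*$, we conclude that $\sup(V_{\pi_n}-V^*)\le\gamma^n+H^2\epsilon'=\gamma^n+\epsilon/2$.

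\paragraph{Resources.} Training makes $n_*Sm$ probes and a decision makes one. Each probe uses $J\lceil dJ^2/\tau^2\rceil$ calls, and $\log|\cZ|\le\Xi$. This proves (i).

To list $\cZ$ and the representatives, add one agent at a time, try each of the $e^{O(\ell)}$ grid points as its drift, and keep one witness for each partial sum. To sample from \eqref{eq:actor}, first fix $\ub$. The weight of a joint action with this mean field is a product of single-agent factors $\exp\{-\lambda c^i/N\}$ and a function of the summary. Both the summary and the constraint that the mean field equals $\ub$ involve only sums of single-agent terms. A forward recursion over agents therefore computes the total weight of each partial sum of actions and features. We draw $\ub$ and the final summary according to their total weights and then draw the actions backward. There are $\poly(N,A)\,e^{\Xi}$ partial sums. Finally, $\log m=O(\Psi+\ell)+\log\log(2/\delta)$, and Lemma~\ref{lem:weights} bounds the cost of the weights. This proves (ii). \qed

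\section{Technical Proofs}

In \S\ref{sec:hermite}--\S\ref{sec:pfweights} we assume $R\ge1$, which loses no generality for upper bounds. When an argument concerns one subpopulation, we drop the index $l$ and write $N$ and $d$ for $N_l$ and $d_l$.

\subsection{Hermite Estimates}\label{sec:hermite}

Let $X$ be standard Gaussian in $\R^d$. We use the identities
\[
\varphi_v=\varphi\sum_\alpha\frac{v^\alpha\He_\alpha}{\alpha!},\qquad
\He_\alpha(v+X)=\sum_{\beta\le\alpha}\binom\alpha\beta v^{\alpha-\beta}\He_\beta(X),\qquad
\E[\He_\alpha(X)\He_\beta(X)]=\alpha!\,\mathbf{1}\{\alpha=\beta\}.
\]
Since $\binom\alpha\beta\beta!\le\alpha!$, for $v\in[-R,R]^d$ they give
\begin{equation}\label{eq:herm}
\E\,\He_\alpha(v+X)=v^\alpha,\qquad\E\,\He_\alpha(v+X)^2\le\alpha!\,(1+R^2)^{|\alpha|}.
\end{equation}
Let $g=\int\varphi_v\,d\mu(v)$, where $\mu$ is a probability measure on $[-R,R]^d$ with mean $\bar v$. Jensen's inequality gives $g(x)\ge\varphi(x)\exp(\bar v^\top x-dR^2/2)$, and so $\int\varphi^2\He_\alpha^2/g\le e^{dR^2}\E\,\He_\alpha(X-\bar v)^2$. Therefore
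\begin{equation}\label{eq:aalpha}
\Big\|\frac{\varphi\,\He_\alpha}{\alpha!\,g}\Big\|_{L^2(g)}\le a_\alpha:=e^{dR^2/2}\frac{(1+R^2)^{|\alpha|/2}}{\sqrt{\alpha!}} .
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_jt^j/\sqrt{j!}\le\sqrt2e^{t^2}$, and $\alpha!\ge|\alpha|!/d^{|\alpha|}$. Thus, for $r\ge1$ and $p\ge1$,
\begin{equation}\label{eq:sums}
\sum_\alpha a_\alpha r^{|\alpha|}\le e^{Cr^2},\qquad\sum_{|\alpha|>p}a_\alpha R^{|\alpha|}\le\frac{C^p}{\sqrt{p!}} .
\end{equation}

Let $p_*=\log N/\log\log N$. By Stirling's formula, $\log\alpha!=|\alpha|\log\log N+o(\log N)$ uniformly over $|\alpha|\le3p_*$. Also, the integral of $(1-\sum_jy_j)_+$ over $\R^d_+$ is $1/(d+1)!$. Hence, uniformly over $|\alpha|\le3p_*$,
\begin{equation}\label{eq:count}
\sqrt{N/\alpha!}=N^{(1-|\alpha|/p_*)/2+o(1)},\qquad\text{and}\qquad
\frac{\log N}2\sum_\alpha\Big(1-\frac{|\alpha|}{p_*}\Big)_+=(1+o(1))\psi_d(N).
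\end{equation}
There are $O(p_*^d)$ such indices. An error of $o(\log N)$ per index therefore adds up to $o(\psi_d(N))$.

\subsection{Comparison of Unlabeled Transition Laws}\label{sec:compare}

Consider one subpopulation. Fix $\theta$ and let $g=N^{-1}\sum_i\varphi_{\theta^i}$. Let $\zeta=(\zeta'+\mathrm{i}\zeta'')/\sqrt2$, where $\zeta'$ and $\zeta''$ are independent isonormal Gaussian processes on $L^2(g)$. Define
\[
\zeta_0=\zeta(1),\qquad\xi_\alpha=\zeta\Big(\frac{\varphi\,\He_\alpha}{\alpha!\,g}-\mathbf{1}\{\alpha=0\}\Big),\qquad h(v)=\sum_\alpha\xi_\alpha v^\alpha,\qquad F=\zeta_0+h .
\]
The argument of each $\xi_\alpha$ is orthogonal to $1$, so $h$ is independent of $\zeta_0$. The variable $Y=|\zeta_0|^2$ is standard exponential. By \eqref{eq:aalpha} we have $\E|\xi_\alpha|^2\le a_\alpha^2$. By \eqref{eq:sums}, the series converges almost surely and $F(v)=\zeta(\varphi_v/g)$ for real $v$.

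Let $\Pi(\theta')=\prod_iF(\theta'^i)$. For any profiles $\theta'$ and $\theta''$, expanding the symmetrizations and applying Wick's formula for complex Gaussians gives
\begin{equation}\label{eq:wick}
\int\frac{P_{\theta'}P_{\theta''}}{g^{\otimes N}}=\frac1{N!}\,\perm\Big[\int\frac{\varphi_{\theta'^i}\varphi_{\theta''^j}}g\Big]_{i,j}=\frac{\E\big[\Pi(\theta')\overline{\Pi(\theta'')}\big]}{N!}.
\end{equation}
By the choice of $g$, we have $\sum_ih(\theta^i)=0$. Therefore
\begin{equation}\label{eq:meansq}
\frac1N\sum_i|F(\theta^i)|^2=Y+U,\qquad U:=\frac1N\sum_i|h(\theta^i)|^2 .
\end{equation}

\begin{lemma}[after \citealp{han2024}]\label{lem:second}
Let $\kappa=e^{-dR^2}$ and $\chi=\exp\{2(1+R)^d(1+2dR^2)\}$. Then $\E e^{(1+\kappa)U}\le\chi$ and $\int P_\theta^2/g^{\otimes N}\le\chi$.
\end{lemma}

\begin{proof}
Let $K_{ij}=N^{-1}\int\varphi_{\theta^i}\varphi_{\theta^j}/g$. This matrix is positive semidefinite and doubly stochastic. By the Cauchy--Schwarz inequality,
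\[
NK_{ij}\ge\Big(\int\sqrt{\varphi_{\theta^i}\varphi_{\theta^j}}\Big)^2=e^{-\|\theta^i-\theta^j\|^2/4}\ge\kappa .
\]
Thus $K-\kappa\mathbf{1}\mathbf{1}^\top/N$ has nonnegative entries and row sums $1-\kappa$. The eigenvalues $\lambda_j$ of $K$ on $\mathbf{1}^\perp$ therefore lie in $[0,1-\kappa]$. Their sum is at most $\operatorname{tr}K\le\int\sup_{v\in[-R,R]^d}\varphi_v\le(1+R)^d$.

The vector $(h(\theta^i)/\sqrt N)_i$ has covariance $K-\mathbf{1}\mathbf{1}^\top/N$, so $\E e^{(1+\kappa)U}=\prod_j(1-(1+\kappa)\lambda_j)^{-1}$. For $0\le t\le1-\kappa^2$ we have $-\log(1-t)\le t(1+\log\kappa^{-2})$. This proves the first claim. By \eqref{eq:wick}, \eqref{eq:meansq}, and the arithmetic-geometric mean inequality,
\[
\int\frac{P_\theta^2}{g^{\otimes N}}\le\frac{\E(Y+U)^N}{N!}=\E\sum_{j=0}^N\frac{U^j}{j!}\le\E e^U\le\chi.\qedhere
\]
\end{proof}

The next lemma is the main step. The expectation in \eqref{eq:wick} comes mostly from $|\zeta_0|\approx\sqrt N$, where $F$ has no zeros on a large polydisc. There $\log\Pi$ is a rapidly convergent series in the moments of the profile.

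\begin{lemma}[Moment comparison]\label{lem:moment}
There is a constant $C_0\ge1$, depending only on $d$ and $R$, such that for all $r\ge R$ and all profiles $\theta,\theta'$,
\[
\|P_\theta-P_{\theta'}\|_1\le C_0\big[D+\exp(-Ne^{-C_0r^2})\big],\qquad
D:=\sup_\alpha r^{-|\alpha|}\Big|\sum_i(\theta^i)^\alpha-\sum_i(\theta'^i)^\alpha\Big| .
\]
\end{lemma}

\begin{proof}
Let $w=\sum_\alpha a_\alpha r^{|\alpha|}$ and $s=\kappa/(36w^2)\le1$. By \eqref{eq:sums}, it suffices to prove the bound $8\sqrt\chi\,(D+e^{-sN/4})$. This bound is trivial unless $D\le1$ and $sN\ge1$, so we assume both.

For a power series $b(v)=\sum_\alpha b_\alpha v^\alpha$, let $\|b\|_r=\sum_\alpha|b_\alpha|r^{|\alpha|}$. This norm is submultiplicative, it bounds $|b|$ on $[-R,R]^d$, and
\begin{equation}\label{eq:dual}
\Big|\sum_ib(\theta^i)-\sum_ib(\theta'^i)\Big|\le D\|b\|_r .
\end{equation}
Let $Z=\|h\|_r$. Then $Z/w$ is a convex combination of the variables $|\xi_\alpha|/a_\alpha$, so Jensen's inequality gives $\E\exp\{Z^2/(2w^2)\}\le2$. H\"older's inequality with exponents $1+\kappa$ and $(1+\kappa)/\kappa$, together with Lemma~\ref{lem:second}, then yields
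\begin{equation}\label{eq:holder}
\E\exp(U+9sZ^2)\le2\chi .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:wick},
\[
\|P_\theta-P_{\theta'}\|_1^2\le\int\frac{(P_\theta-P_{\theta'})^2}{g^{\otimes N}}=\frac{\E|\Pi(\theta)-\Pi(\theta')|^2}{N!}.
\]
We split this expectation into two events.

Suppose $Y\ge4Z^2$. Then $\|h/\zeta_0\|_r\le1/2$, so $b=\log(1+h/\zeta_0)$ is a power series with $\|b\|_r\le\log2$, and $F=\zeta_0e^b$. By \eqref{eq:dual}, $|\Pi(\theta')-\Pi(\theta)|\le(e^D-1)|\Pi(\theta)|\le2D|\Pi(\theta)|$. By Lemma~\ref{lem:second}, this event contributes at most $4D^2\chi$.

Suppose $Y<4Z^2$. On real arguments, $|F|^2$ is a power series of norm at most $(|\zeta_0|+Z)^2\le2Y+2Z^2$. By \eqref{eq:meansq} and \eqref{eq:dual},
\[
\frac1N\sum_i|F(\theta'^i)|^2\le Y+U+\frac{2(Y+Z^2)}N\le\Big(1+\frac2N\Big)(Y+U'),\qquad U':=U+\frac{2Z^2}N\le3Z^2 .
\]
The arithmetic-geometric mean inequality gives $|\Pi(\theta)-\Pi(\theta')|^2\le4e^2(Y+U')^N$. Conditionally on $h$, we integrate over $Y$:
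\[
\int_0^{4Z^2}\frac{(y+U')^N}{N!}e^{-y}\,dy\le e^{U'}\int_0^{7Z^2}\frac{y^N}{N!}e^{-y}\,dy\le e^{U'+7sZ^2}(1+s)^{-N}.
\]
Since $1/N\le s$, we have $U'+7sZ^2\le U+9sZ^2$. By \eqref{eq:holder}, this event contributes at most $8e^2\chi(1+s)^{-N}\le64\chi e^{-sN/2}$. Adding the two contributions and taking the square root completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:summary}}

Take $C_0$ large enough that Lemma~\ref{lem:moment} holds for every subpopulation. Let $\tau'=\tau/(4LC_0)$ and $B=\lceil Nd/\tau'\rceil$.

If no $r\ge2R$ satisfies $\exp(-N_le^{-C_0r^2})\le\tau'$, then $N_l=O(\ell)$, and we set $p_l=\infty$. Otherwise, let $r_l$ be the largest such $r$, and let $p_l$ be the least integer with $2N_l(R/r_l)^{p_l}\le\tau'$. Then $p_l=O(\ell)$. In the balanced case, for large $N$, the radius with $e^{C_0r^2}=\sqrt{N_l}$ is admissible. Hence $r_l^2\ge\log N_l/(2C_0)$ and $p_l=O(\log N_l/\log\log N_l)$.

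Suppose $z(\theta)=z(\theta')$. Rounding the drifts changes each of $P_\theta$ and $P_{\theta'}$ by at most $\sqrt{Nd}/B\le\tau/4$ in $L^1$. If $p_l=\infty$, the two rounded profiles agree on $\cN^l$ up to a permutation. If $p_l<\infty$, their power sums differ by at most $N_l/B$ for $|\alpha|\le p_l$, and by at most $2N_lR^{|\alpha|}$ for larger $|\alpha|$. Thus $D\le\tau'$ at radius $r_l$, and Lemma~\ref{lem:moment} bounds the distance between the $l$-th factors by $\tau/(2L)$. Summing over the factors gives $\|P_\theta-P_{\theta'}\|_1\le\tau$.

If $p_l<\infty$, a partial sum has at most $(p_l+1)^{d_l}$ integer coordinates, each of size $e^{O(\ell)}$. If $p_l=\infty$, it is a multiset of $O(\ell)$ points from a grid of size $e^{O(\ell)}$. The number of values is $\exp\{O(p_l^{d_l}\ell)\}$ in the first case and $\exp\{O(\ell^2)\}$ in the second. The product over $l$ is at most $e^\Xi$. \qed

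\subsection{Proof of Proposition~\ref{prop:cover}}

Consider one subpopulation first. For a profile $\theta$, let $g_\theta=N^{-1}\sum_i\varphi_{\theta^i}$ and $m_\alpha(\theta)=N^{-1}\sum_i(\theta^i)^\alpha$. By \eqref{eq:aalpha},
\[
\Big(\int\frac{(g_\theta-g_{\theta'})^2}{g_{\theta'}}\Big)^{1/2}\le\sum_\alpha a_\alpha|m_\alpha(\theta)-m_\alpha(\theta')| .
\]
Let $p$ be the least positive integer with $C^p/\sqrt{p!}\le1/(4\sqrt N)$, where $C$ is as in \eqref{eq:sums}, and let $q=(p+1)^d$. For large $N$ we have $p\le3p_*$. For each $|\alpha|\le p$, divide the range of $a_\alpha m_\alpha$ into intervals of length $1/(2q\sqrt N)$. This splits the profiles into at most
\[
M=\prod_{|\alpha|\le p}\big(1+4q\sqrt N\,a_\alpha R^{|\alpha|}\big)
\]
boxes. Each factor equals $1+\sqrt{N/\alpha!}\cdot N^{o(1)}$, so \eqref{eq:count} gives $\log M\le(1+o(1))\psi_d(N)$. If $\theta$ and $\theta'$ lie in the same box, then $\int g_\theta^2/g_{\theta'}\le1+1/N$.

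Now restore the index $l$. From each box that contains the restriction to $\cN^l$ of some member of $\Theta$, pick one such restriction $\theta'$. Let $\rho_l$ be the uniform mixture of the resulting densities $g_{\theta'}^{\otimes N_l}$, and let $\rho=\bigotimes_l\rho_l$. For finite $\Theta$, this construction takes time $\poly(|\Theta|,N)$.

For $\theta\in\Theta$, let $\bar P_\theta$ be the product over $l$ of the i.i.d.\ laws $g_\theta^{\otimes N_l}$. Then $\int\bar P_\theta^2/\rho\le\prod_l(eM_l)$, and Lemma~\ref{lem:second} gives $\int P_\theta^2/\bar P_\theta\le\prod_l\chi_l$. By H\"older's inequality,
\[
\int P_\theta\Big(\frac{P_\theta}\rho\Big)^{1/3}=\int\Big(\frac{P_\theta^2}{\bar P_\theta}\Big)^{2/3}\Big(\frac{\bar P_\theta^2}\rho\Big)^{1/3}\le\Gamma^{1/3},\qquad\Gamma:=\prod_l\big(e\chi_l^2M_l\big).
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{sec:pfweights}

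Let $\tilde\varphi_v=\varphi\sum_{|\alpha|\le p}v^\alpha\He_\alpha/\alpha!$. Then $\|\tilde\varphi_v-\varphi_v\|_1\le\sum_{|\alpha|>p}R^{|\alpha|}/\sqrt{\alpha!}$. By \eqref{eq:sums}, this is at most $\tau/(2N)$ for some $p=O(1+\ell/\log(e\ell))$. Define $\tilde P_\theta$ like $P_\theta$, with $\tilde\varphi$ in place of $\varphi$. Then $\|\tilde P_\theta-P_\theta\|_1\le(1+\tau/(2N))^N-1\le\tau$.

Let $w_z$ be the projection of $\tilde P_{\theta_z}/\rho$ onto $[0,\Lambda]$. Projection is $1$-Lipschitz, so Proposition~\ref{prop:cover} gives
\[
\|w_z\rho-P_{\theta_z}\|_1\le\|\tilde P_{\theta_z}-P_{\theta_z}\|_1+\|\min\{P_{\theta_z},\Lambda\rho\}-P_{\theta_z}\|_1\le2\tau .
\]
The $l$-th factor of $\tilde P_\theta(\bx)$ is $1/N_l!$ times the permanent of a matrix $[\sum_{s=1}^qa_{is}b_{js}]_{i,j}$ with $q\le(p+1)^{d_l}$. This permanent equals $\sum_{|\nu|=N_l}\nu!\,A_\nu B_\nu$, where $A_\nu$ and $B_\nu$ are the coefficients of $t^\nu$ in $\prod_i\sum_sa_{is}t_s$ and $\prod_j\sum_sb_{js}t_s$ \citep{barvinok1996}. Expanding the two products takes time $(N_l+1)^{O(q)}\le e^\Xi$. \qed

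\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that two actions suffice to produce $e^{(1-o(1))\psi_d(N)}$ distinguishable populations in one step. We then reward one of them with a small push, which an unstable mean field amplifies. Let $a=R/6$, let $\clip$ be the coordinatewise projection onto $[-a,a]$, and let $\Delta_N=\exp(\sqrt{\log N})/\sqrt N$.

\begin{lemma}[Packing]\label{lem:packing}
For large $N$, there are a map $\phi:\R^d\to\R^q$ with $1$-Lipschitz coordinates, functions $\pi_1,\dots,\pi_M:\R^d\to[0,1]$, and vectors $t_1,\dots,t_M\in\R^q$ with the following properties.
\begin{enumerate}
\item[(i)] $\log M=(1-o(1))\psi_d(N)$, and $\|t_j-t_{j'}\|_\infty\ge4\Delta_N$ for $j\ne j'$.
\item[(ii)] Let $y^i=u^i\clip(x^i)+w^i$ for $i\le N$ be independent copies, where $x^i$ and $w^i$ are independent standard Gaussians and $u^i\sim\mathrm{Bernoulli}(\pi_j(x^i))$ given $(x^i,w^i)$. Then $\|N^{-1}\sum_i\phi(y^i)-t_j\|_\infty\le\Delta_N$ with probability $1-o(1)$, uniformly in $j$.
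\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\lfloor p_*\rfloor$, and index the $q$ coordinates by the multi-indices with $1\le|\alpha|\le p$.

Let $L_k(x)=\sum_sc_{ks}x^s$ be the orthonormal Legendre polynomials on $[-a,a]$. Their coefficients and their suprema on $[-a,a]$ are at most $C^{k+1}$. The polynomials $D_s=\sum_{k\le p}c_{ks}L_k$ satisfy $\int_{-a}^aD_s(x)x^{s'}dx=\mathbf{1}\{s=s'\}$ for $s,s'\le p$. Their tensor products $D_\alpha$ are therefore dual to the monomials on the cube $\mathcal{K}=[-a,a]^d$, and $|D_\alpha|\le C^p$ on $\mathcal{K}$ for a larger constant $C$.

Let $c_0=\frac12\min_{\mathcal{K}}\varphi$ and $\beta_{\max}=1/(qC^p)=N^{-o(1)}$. For $\beta\in[0,\beta_{\max}]^q$, define
\[
\pi_\beta(x)=\mathbf{1}\{x\in\mathcal{K}\}\,\frac{c_0}{\varphi(x)}\Big(1+\sum_\alpha\beta_\alpha D_\alpha(x)\Big)\in[0,1].
\]
Under this rule, \eqref{eq:herm} gives
\begin{equation}\label{eq:packmom}
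\E\,\He_\alpha(y^i)=c_0\int_{\mathcal{K}}x^\alpha dx+c_0\beta_\alpha,\qquad\E\,\He_\alpha(y^i)^2\le\alpha!\,(1+a^2)^p .
\end{equation}

Let $\mathcal{B}=[-2\sqrt{\log N},2\sqrt{\log N}]^d$. For $k\le p$ and $|x|\le2\sqrt{\log N}$,
\[
|\He_k(x)|=|\E(x+\mathrm{i}X)^k|\le(|x|+\sqrt k)^k\le(9\log N)^{k/2}=\sqrt{k!}\cdot N^{o(1)}.
\]
Since $\He_k'=k\He_{k-1}$, there is $\Upsilon=N^{o(1)}$, with $\Upsilon\ge(1+a^2)^{p/2}$, such that each $\He_\alpha/(\Upsilon\sqrt{\alpha!})$ is $1$-Lipschitz on $\mathcal{B}$. Let $\phi_\alpha$ be this function composed with the projection onto $\mathcal{B}$. Let $t_\beta$ have coordinates $\E\,\He_\alpha(y^i)/(\Upsilon\sqrt{\alpha!})$.

With probability $1-o(1)$, all $y^i$ lie in $\mathcal{B}$. By \eqref{eq:packmom} and Chebyshev's inequality, the empirical means of the $q$ normalized polynomials are within $\Delta_N$ of $t_\beta$ except with probability $q/(N\Delta_N^2)=o(1)$. This proves (ii) for every $\beta$.

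Finally, restrict $\beta_\alpha$ to multiples of $4\Delta_N\Upsilon\sqrt{\alpha!}/c_0$. By \eqref{eq:packmom}, the vectors $t_\beta$ are then $4\Delta_N$-separated. Coordinate $\alpha$ has at least $\sqrt{N/\alpha!}\cdot N^{-o(1)}$ admissible values. By \eqref{eq:count}, there are at least $e^{(1-o(1))\psi_d(N)}$ admissible vectors, and we keep at most $e^{\psi_d(N)}$ of them.
\end{proof}

\paragraph{The systems.} Let $\cN^1$ be the largest subpopulation and let $\Delta=\Delta_{N_1}$. For large sizes, $\Delta\le\Delta_{N_l}$ for all $l$ and $\Delta\le a$. Apply Lemma~\ref{lem:packing} to each subpopulation, and let $j=(j_1,\dots,j_L)$ range over the $M=\prod_lM_l=e^{(1-o(1))\Psi}$ tuples of indices. Let $e_1$ be the first coordinate vector, and define
\[
r_j(\bx)=\max_l\frac1{\Delta_{N_l}}\Big\|\frac1{N_l}\sum_{i\in\cN^l}\phi^l\big(x^i+5a\,\mathbf{1}\{l=1\}e_1\big)-t^l_{j_l}\Big\|_\infty .
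\]
The sets $E_j=\{r_j<2\}$ are disjoint. Let $b_j$ equal $\Delta$ when $r_j\le1$, equal $-\Delta$ when $r_j\ge2$, and be linear in $r_j$ in between. Then $b_j$ is $2$-Lipschitz in the empirical distributions. For a null system, let $b_0\equiv-\Delta$.

Let $\bar x=N_1^{-1}\sum_{i\in\cN^1}e_1^\top x^i$. Let $\vartheta_+(y)$ equal $0$ for $y\le a$, equal $1$ for $y\ge3a$, and be linear in between. Let $\vartheta_-(y)=\vartheta_+(-y)$ and $\vartheta_0=1-\vartheta_+-\vartheta_-$. In system $j$, the actions are $u^i\in\{0,1\}$, agents outside $\cN^1$ have drift $u^i\clip(x^i)$, and agents in $\cN^1$ have drift
\[
f^i=\vartheta_0(\bar x)\big[u^i\clip(x^i)-5ae_1\big]+\vartheta_-(\bar x)\big[5a+b_j(\bx)\big]e_1+\vartheta_+(\bar x)\big[5a+\clip(2(\bar x-5a))\big]e_1 .
\]
The cost of every agent equals $1$ for $\bar x\le5a$, equals $0$ for $\bar x\ge5.5a$, and is linear in between. These are Lipschitz mean-field systems, and they satisfy Assumption~\ref{as:main}.

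\paragraph{The trajectories.} Let $T=\lceil3H\rceil$, so that $\gamma^T<0.05$. Let $\bar w_t$ be the average of $e_1^\top w^i_t$ over $\cN^1$. The event
\[
\mathcal{E}=\big\{|\bar x_0|\le\Delta/4\ \text{ and }\ |\bar w_t|\le\Delta/4\text{ for all }t<T\big\}
\]
has probability at least $1-2(T+1)e^{-N_1\Delta^2/32}=1-o(1)$. Put $y_t=\bar x_t-5a$. On $\mathcal{E}$, whatever the actions are, we have $\bar x_1\le-3a$ and $\bar x_t\ge3a$ for $2\le t\le T$. Moreover,
\[
y_2=b_j(\bx_1)+\bar w_1,\qquad y_{t+1}=\clip(2y_t)+\bar w_t\quad(2\le t<T).
\]
If $\bx_1\notin E_j$, then by induction $y_t\le-\Delta/2$ for $2\le t\le T$. The discounted cost is then at least $0.95$.

If $r_j(\bx_1)\le1$, then $y_2\ge3\Delta/4$ and $y_{t+1}\ge\min\{3y_t/2,\,3a/4\}$. For large $N$, the cost then vanishes from some time $t_0\le2\log N$ until $T$. The discounted cost is at most $t_0/H+\gamma^T\le0.15$. By Lemma~\ref{lem:packing}, playing the rules $\pi^l_{j_l}$ at time $0$ gives $r_j(\bx_1)\le1$ with probability $1-o(1)$. Hence $C^*\le0.15+o(1)$ in every system $j\ne0$.

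\paragraph{Indistinguishability.} Suppose that an algorithm makes at most $M/4-2$ calls before its first action. Run it on the null system, and list the queried states together with $\bx_0$ and $\bx_1$. The list meets at most $M/4$ of the disjoint sets $E_j$. Hence some $E_j$ is met with probability at most $1/4$.

System $j$ and the null system agree at all states outside $E_j$. Couple the two runs by using the same noise and the same internal randomness. They coincide until the list meets $E_j$. In system $j$, therefore, $\bx_1\notin E_j$ with probability at least $3/4$. The expected cost is at least $0.95\,(3/4-o(1))$, which exceeds $C^*+1/2$ for large sizes. \qed

\subsection{Proof of Theorem~\ref{thm:online}}

Let $f^*$ be the true drift, $\beta=\log(2|\cF|/\delta)$, and $\tau=\epsilon/(3H\sqrt{2J})$. Let $\nu$ be the law of a joint action obtained by drawing a feasible triple uniformly and then a consistent joint action uniformly.

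Before episode $n$, let $\mathcal{L}_n(f)=\sum_{s<n}\|\bx'_s-f(\bx_s,\bu_s)\|^2$ be the loss on the recorded transitions. Among the models with $\mathcal{L}_n(f)\le\min_{\cF}\mathcal{L}_n+2\beta$, choose a model $f_n$ with the smallest optimal cost, and let $\pi_n$ be a stationary optimal policy for it. Draw $t\ge0$ with probability $(1-\gamma)\gamma^t$. Follow $\pi_n$ for $t$ steps, then play an action from $\nu$, and record only this last transition. Let $\mu_n$ be the conditional law of the state at which it starts. After $T$ episodes, output the policy that picks one of $\pi_1,\dots,\pi_T$ uniformly and follows it.

\paragraph{Estimation.} Let $h_f(\bx,\bu)=1-\exp\{-\|f(\bx,\bu)-f^*(\bx,\bu)\|^2/8\}$ be the squared Hellinger distance between the two transitions. Let $\bar h_f(\bx)=\E_{\bu\sim\nu}h_f(\bx,\bu)$, which is $\mathbb{G}$-invariant. For each $f$, the processes
\[
\exp\Big\{\frac{\mathcal{L}_n(f^*)-\mathcal{L}_n(f)}2\Big\}\qquad\text{and}\qquad\exp\Big\{\frac{\mathcal{L}_n(f^*)-\mathcal{L}_n(f)}4+\sum_{s<n}\int\bar h_f\,d\mu_s\Big\}
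\]
are nonnegative supermartingales that start at $1$. By Ville's inequality, all of them stay below $e^\beta$ with probability at least $1-\delta$. On this event $f^*$ is always admissible, and
\begin{equation}\label{eq:insample}
\sum_{s<n}\int\bar h_{f_n}\,d\mu_s\le\frac{3\beta}2\qquad\text{for all }n .
\end{equation}

The function $1-e^{-y}$ is subadditive and increasing. Thus $h_f(\bx,\bu)$ is at most the sum of the single-agent squared Hellinger distances over all feasible triples. Each term of this sum is at most $h_f(\bx,\bu')$ for any $\bu'$ consistent with its triple. Hence $h_f(\bx,\bu)\le J\bar h_f(\bx)$ for all $\bu$. The total variation distance is at most $\sqrt{2h_f}$. Optimism and the Bellman equations of $\pi_n$ in the two models now give
\begin{equation}\label{eq:sim}
C(\pi_n)-C^*\le H\sqrt{2J}\int g_n\,d\mu_n,\qquad g_n:=\sqrt{\bar h_{f_n}}\le1 .
\end{equation}

\paragraph{Coverage.} The integrands in \eqref{eq:insample} and \eqref{eq:sim} are invariant, so we may replace each $\mu_n$ by its symmetrization. The latter is a mixture of the symmetrized initial law $\bar{\mathcal{D}}_0$ and of laws $P_\theta$. Apply Proposition~\ref{prop:cover} to the set of all profiles, with $\Lambda=\Gamma\tau^{-3}$, and let $\varrho=\bar{\mathcal{D}}_0+\Lambda\rho$. This measure has mass at most $2\Lambda$. Each $\mu_n$ is the sum of a measure $q_n\varrho$, with $0\le q_n\le1$, and a nonnegative measure of mass at most $\tau$.

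We now follow \citet{xie2023}. Let $\bar q_n=\sum_{s<n}q_s$. At every point,
\[
\sum_{n\le T}q_n\mathbf{1}\{\bar q_n<1\}\le2,\qquad\sum_{n\le T}\frac{q_n^2}{\bar q_n}\mathbf{1}\{\bar q_n\ge1\}\le2\sum_{n\le T}\mathbf{1}\{\bar q_n\ge1\}\log\frac{\bar q_{n+1}}{\bar q_n}\le2\log T .
\]
By \eqref{eq:insample}, $\int\bar q_ng_n^2\,d\varrho\le3\beta/2$. The Cauchy--Schwarz inequality therefore gives
\[
\frac1T\sum_{n\le T}\int g_n\,d\mu_n\le\tau+\frac{4\Lambda}T+\sqrt{\frac{6\Lambda\beta\log T}T}.
\]
The right-hand side is at most $3\tau$ for some $T=O\big(\Gamma\beta\tau^{-5}\log(\Gamma\beta/\tau)\big)$. By \eqref{eq:sim}, the output policy is then $\epsilon$-optimal. \qed

\end{document}
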